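# A sharp generic dimension bound for efficient sets in multi-objective mixed-integer nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Relax-and-refine methods for multi-objective problems rely on the expectation that only small parts of the feasible set matter. We prove such a statement for $r$ continuous objectives on an arbitrary compact subset of $\mathbb R^n$. For almost every linear perturbation of the objectives, the efficient set has upper box dimension at most $2r-2$, and the preimage of every nondominated point has affine dimension at most $r-1$. The bound $2r-2$ is the best one that is independent of $n$, even for linear objectives. For bounded independent random coefficients with bounded quasiconcave densities, we also bound the expected number of boxes covering the efficient set, polynomially in $n$ for fixed $r$. For $r=2$ and almost every perturbation, each nondominated point has at most two preimages, whereas no bound in terms of $r$ and $n$ exists for $r\ge3$. Finally, for random linear objectives, second-order underestimators and a known linear error bound, we compute enclosures using relaxations whose expected number of boxes is bounded independently of the accuracy $\varepsilon$. A single shared relaxation can need $\Omega(\varepsilon^{-(r-1)/2})$ boxes.

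**Key Words:** multi-objective optimization, nonconvex optimization, mixed-integer optimization, efficient set, smoothed analysis, enclosure.

**Mathematics subject classifications (MSC 2020):** 90C11, 90C26, 90C29, 28A78

## 1 Introduction

The nondominated set of a problem with $r$ objectives has dimension at most $r-1$. There is no such restriction in the preimage space, where every feasible point may be efficient. This is a difficulty for algorithms that refine piecewise linear relaxations near optimal solutions [6, 17]. Eichfelder, Link, Volkwein and Warnow [9] address it by giving each search zone in the image space its own relaxation and by tightening the variable bounds zone by zone. They motivate this by the hope that a small part of the nondominated set corresponds to a small part of the feasible set, and they raise the question of how complex the relaxations have to become. We study how far this hope is justified for their full problem class, in which the feasible set can be any compact set.

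Three lines of earlier work are relevant. For generic smooth objectives on a manifold, the efficient set lies in a stratified set of dimension at most $r-1$ [20, 25]. This regularity is the basis of continuation and model-based methods [12, 27]. For a convex body, almost every projection is injective over the boundary of its image [11, 26]. Neither theory applies to general compact sets. Generic uniqueness of the optimal objective vector of a weighted sum [16] does not control the preimage space.

The third line is smoothed analysis, which covers arbitrary feasible subsets of $\{0,\dots,K\}^n$ [4, 5, 21, 24]. There, one objective is arbitrary, and the other $d=r-1$ are linear with independent coefficients whose densities on $[-1,1]$ are bounded by $\phi$. For quasiconcave densities, Brunsch and Röglin [5, Theorem 3] bound the expected number of efficient solutions by $K^{2(d+1)^2}O(n^{2d}\phi^d)$. These results concern finite sets.

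Our main result, Theorem 4.2, holds for every compact feasible set in $[0,1]^n$. In the model just described, with quasiconcave densities and fixed $r$, it shows that the efficient set is covered by

$$O\big((n^2\phi/h^2)^{r-1}\big)$$

boxes of edge length $2h$ in expectation, for $0<h\le1$. Continuous nonlinear terms may be added to all objectives, at a cost depending only on their ranges. Consequently, for almost every linear perturbation, the efficient set has upper box dimension at most $2r-2$. For integer problems, the theorem lowers the power of $K$ in the bound above from $2(d+1)^2$ to $2d$. It gives the same bound for the number of efficient integer assignments of a mixed-integer nonconvex problem.

The exponent $2r-2$ is twice the one from the smooth theory, and this cannot be avoided. It is approached, as $n$ grows, by linear objectives on the integer points of a ball. It is attained, even as a Hausdorff dimension, when the first $r-1$ objectives receive the same perturbation.

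We also prove local statements that hold for all nondominated points simultaneously. Generically, each preimage has affine dimension at most $r-1$, and for $r=2$ it has at most two points. For $r\ge3$, arbitrarily many preimages can persist on an open set of linear objectives. Under the additional assumptions of Section 7, we then show that individual relaxations with domain reduction keep a bounded expected size, while a shared relaxation need not.

Our main tool is a continuous, higher-dimensional version of the isolation lemma [22]. The idea of playing a volume against a polar volume, which we use in its proof, is familiar from cap coverings and polytope approximation [1, 2]. The sources of the ideas behind the examples are named where they are used.

Section 2 fixes the notation, and Section 3 contains the estimates for near-optimal sets. The main theorem is proved in Section 4 and its sharpness in Section 5. Section 6 treats preimages of nondominated points, and Section 7 the size of relaxations.

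## 2 Definitions and notations

Inequalities between vectors are componentwise, $e$ is the all-one vector, and $[n]=\{1,\dots,n\}$. For $J\subseteq[n]$, the vector $x_J$ consists of the components of $x$ indexed by $J$. We write $\operatorname{vol}$ for Lebesgue measure and $\operatorname{osc}\psi=\sup\psi-\inf\psi$. Throughout, $r\ge2$ and $d=r-1$. We consider

$$\min\ f(x)=F(x)+Cx\quad\text{s.t.}\quad x\in S,\tag{MOP}$$

where $S\subseteq\mathbb R^n$ is nonempty and compact, $F\colon S\to\mathbb R^r$ is continuous, and $C\in\mathbb R^{r\times n}$. Integrality conditions and nonconvex constraints are part of $S$.

**Definition 2.1** *A point $x\in S$ is* efficient *if no $x'\in S$ satisfies $f(x')\le f(x)$ and $f(x')\ne f(x)$. Then $f(x)$ is* nondominated. *The point $f(x)$ is* weakly nondominated *if no $x'\in S$ satisfies $f(x')<f(x)$.*

We denote the efficient set by $\mathcal E$ and the nondominated set by $\mathcal N$. For a bounded set $A$, let $P(A,h)$ be the largest number of points of $A$ with pairwise distances greater than $h$ in the maximum norm. Then $A$ is covered by $P(A,h)$ boxes of edge length $2h$. Its *upper box dimension* is

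$$\overline{\dim}_B A=\limsup_{h\downarrow0}\frac{\log P(A,h)}{\log(1/h)},$$

which is at least its Hausdorff dimension $\dim_H A$.

The pairs $(x,C)$ with $x\in S\setminus\mathcal E$ form a $\sigma$-compact set. Hence the set of $C$ for which there is a finite tuple of efficient points satisfying a given Borel condition is analytic, and so it is measurable for every complete Borel measure. This justifies the expectations and the uses of Fubini's theorem involving $\mathcal E$.

We only need randomness in the direction $e$ of each column.

**Definition 2.2** *A random matrix $C\in[-1,1]^{q\times n}$ is $\phi$-diffuse if its columns are independent and the following holds for each $i\in[n]$. Given the differences $b^i=(C_{ki}-C_{qi})_{k<q}$, the entry $C_{qi}$ has a density bounded by a number $\phi_i=\phi_i(b^i)$, and $\mathbb E\phi_i\le\phi$.*

Necessarily $\phi\ge1/2$. One example is a matrix whose rows all equal one random vector with independent entries of density at most $\phi$. The quasiconcave model of [5] is another.

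**Lemma 2.3** *If the entries of $C\in[-1,1]^{q\times n}$ are independent with quasiconcave densities bounded by $\phi$, then $C$ is $q\phi$-diffuse.*

*Proof.* Let $p_1,\dots,p_q$ be the densities in column $i$. With $b_q=0$, we can choose $\phi_i$ such that
$$\mathbb E\phi_i\le\int_{\mathbb R^{q-1}}\sup_s\prod_{k=1}^q p_k(b_k+s)\,db .$$
Write $p_k$ as the integral over $\alpha_k\in[0,\phi]$ of the indicator function of the interval $\{p_k>\alpha_k\}$. The length $\ell_k(\alpha_k)$ of this interval has integral one. The projection of the product of the intervals along $e$ onto $\{b_q=0\}$ has volume at most $\sum_k\prod_{j\ne k}\ell_j(\alpha_j)$. Integrating over $\alpha\in[0,\phi]^q$ gives $q\phi$. □

## 3 Near-optimal sets under linear perturbations

We measure the spread of a bounded set $A\subseteq\mathbb R^n$ by determinants. For $J\subseteq[n]$ with $|J|=k\ge1$, let

$$D_J(A)=\sup_{x^0,\dots,x^k\in A}\big|\det(x^1_J-x^0_J,\dots,x^k_J-x^0_J)\big|,\qquad D_k(A)=\max_{|J|=k}D_J(A).$$

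These numbers are zero if $A$ is empty or $k>n$, and we set $D_\emptyset=D_0=1$. They do not change when $A$ is replaced by its closure. The first lemma turns them into covering estimates.

**Lemma 3.1** *Let $A\subseteq\mathbb R^n$ be nonempty and compact, and let $h>0$.*

*(i) For $I\subseteq[n]$, the set $\{x_I\mid x\in A\}$ meets at most $2^{|I|}\sum_{J\subseteq I}D_J(A)h^{-|J|}$ closed cubes of a grid of mesh size $h$.*

*(ii) If $m\ge1$ and $D_m(A)\le(h/4)^m$, then $P(A,h)\le(8m)^m\sum_{k=0}^{m-1}D_k(A)h^{-k}$.*

*Proof.* (i) Let $A_J$ be the convex hull of $\{x_J\mid x\in A\}$. Then $\operatorname{vol}A_J\le2^{|J|}D_J(A)$. This is clear if $D_J(A)=0$. Otherwise, take points attaining $D_J(A)$. By Cramer's rule, every $x_J-x^0_J$ with $x\in A$ has coefficients in $[-1,1]$ with respect to the vectors $x^j_J-x^0_J$, which gives the inequality. All cubes in question lie in $A_I+[-h,h]^{|I|}$. Adding one coordinate segment at a time shows that this set has volume $\sum_{J\subseteq I}(2h)^{|I|-|J|}\operatorname{vol}A_J$. Dividing by $h^{|I|}$ proves (i).

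(ii) Let $k$ be the smallest index with $D_{k+1}(A)\le(h/4)D_k(A)$. Then $k<m$ and $D_k(A)>0$. If $k=0$, then $P(A,h)=1$. Otherwise, choose $I$ and $x^0,\dots,x^k$ attaining $D_k(A)$. For $x\in A$, let $\pi(x)$ be the point of their affine hull with $\pi(x)_I=x_I$. For $i\notin I$, the number $|x_i-\pi(x)_i|\,D_k(A)$ is one of the determinants defining $D_{I\cup\{i\}}(A)$. Hence $\|x-\pi(x)\|_\infty\le h/4$.

On the affine hull, each coordinate is an affine function of the coordinates in $I$. Its linear coefficients lie in $[-1,1]$, by Cramer's rule and the maximality of $I$. Thus two points of $A$ whose $I$-coordinates lie in one cube of edge length $h/(2k)$ have distance at most $h/4+h/2+h/4=h$. Now apply (i) with mesh size $h/(2k)$. □

The *core* of a simplex in $\mathbb R^k$ is the set of points whose barycentric coordinates are all at least $1/(2k+2)$. It has $2^{-k}$ times the volume of the simplex. The next lemma needs an inequality in only one of two directions. This is what allows one objective to remain unperturbed.

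**Lemma 3.2** *Let $\delta,\lambda>0$, $z\in\mathbb R^k$, and let $\Omega\subseteq\mathbb R^k$ be a Borel set. To each $c\in\Omega$ assign, in a Borel way, a simplex $\sigma_c$ of volume greater than $\lambda/k!$ whose core contains $z$. Put*
$$\Pi_c=\{w\in\mathbb R^k\mid w^\top(y-z)\le2\delta\text{ for all }y\in\sigma_c\}.$$
*If all $c,c'\in\Omega$ satisfy $c-c'\in\Pi_c$ or $c'-c\in\Pi_{c'}$, then $\operatorname{vol}\Omega\le2(8(k+1)\delta)^k/\lambda$.*

*Proof.* Let $z^0,\dots,z^k$ be the vertices of $\sigma_c$ and let $w\in\Pi_c$. The numbers $2\delta-w^\top(z^j-z)$ are nonnegative. Their mean, weighted by the barycentric coordinates of $z$, is $2\delta$. So each is at most $4(k+1)\delta$, and $|w^\top(z^j-z^0)|\le4(k+1)\delta$ for $j\in[k]$. This gives $\operatorname{vol}\Pi_c\le(8(k+1)\delta)^k/\lambda$.

We may assume that $\Omega$ is bounded. By the hypothesis and Fubini's theorem, $(\operatorname{vol}\Omega)^2\le2\int_\Omega\operatorname{vol}\Pi_c\,dc$, and the claim follows. □

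We can now prove the isolation estimate. Put $\gamma_k=2\,k!\,(16(k+1))^k$.

**Proposition 3.3** *Let $Y\subseteq[0,1]^n$ be nonempty and countable, let $\psi,G\colon Y\to\mathbb R$ be bounded, and let $\delta,\lambda>0$. Fix $J\subseteq[n]$ with $|J|=k\ge1$, and write $\psi_c(x)=\psi(x)+c^\top x_J$ for $c\in\mathbb R^k$.*

*(i) For $A(c)=\{x\in Y\mid\psi_c(x)<\inf\psi_c+\delta\}$, we have*
$$\operatorname{vol}\{c\mid D_J(A(c))>\lambda\}\le\gamma_k\frac{\delta^k}{\lambda^2}.$$

*(ii) Let $A_s(c)$ be the set of all $x\in Y$ such that $\psi_c(x)<s+\delta$, and $\psi_c(x')\ge s$ for all $x'\in Y$ with $G(x')\le G(x)$. Then*
$$\sum_{s\in\delta\mathbb Z}\operatorname{vol}\{c\mid D_J(A_s(c))>\lambda\}\le\gamma_k\Big(\frac{\operatorname{osc}\psi}{\delta}+3\Big)\frac{\delta^k}{\lambda^2}.$$

*Proof.* (i) Let $\Omega$ be the set to be measured. Fix an enumeration of $Y^{k+1}$. For $c\in\Omega$, choose the first tuple from $A(c)$ whose determinant exceeds $\lambda$ in absolute value. Let $\sigma_c$ be the simplex spanned by its $J$-coordinates. This choice is Borel.

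For $c,c'\in\Omega$, put $s=\inf\psi_c$ and $s'=\inf\psi_{c'}$. Each point $x$ chosen for $c$ satisfies $\psi_c(x)<s+\delta$ and $\psi_{c'}(x)\ge s'$. Therefore
$$(c-c')^\top y\le s-s'+\delta\qquad\text{for all }y\in\sigma_c.\tag{3.1}$$
Let $\Omega_z$ consist of those $c\in\Omega$ for which $z$ is in the core of $\sigma_c$. For $c,c'\in\Omega_z$, exchanging their roles in (3.1) gives $(c'-c)^\top z\le s'-s+\delta$. Adding this to (3.1) shows that $c-c'\in\Pi_c$. Lemma 3.2 and Fubini's theorem yield
$$\frac{\lambda}{2^kk!}\operatorname{vol}\Omega\le\int_{[0,1]^k}\operatorname{vol}\Omega_z\,dz\le\frac{2(8(k+1)\delta)^k}{\lambda}.\tag{3.2}$$

(ii) Now let $\Omega$ be the set of pairs $(c,s)\in\mathbb R^k\times\delta\mathbb Z$ with $D_J(A_s(c))>\lambda$. We use the product of Lebesgue measure and counting measure. Choose tuples and define $\sigma_{c,s}$ and $\Omega_z$ as before. The *level* of a pair is the maximum of $G$ on its tuple.

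Suppose that the level of $(c,s)$ is at most that of $(c',s')$. By the definition of $A_{s'}(c')$, every point $x$ chosen for $(c,s)$ satisfies $\psi_{c'}(x)\ge s'$. Hence (3.1) holds on $\sigma_{c,s}$.

Split $\Omega_z$ into the classes
$$\Omega_{z,i}=\{(c,s)\in\Omega_z\mid i\delta\le s-c^\top z<(i+1)\delta\},\qquad i\in\mathbb Z.$$
Within a class, $c$ determines $s$. For two pairs in one class, ordered by their levels, (3.1) gives
$$(c-c')^\top(y-z)\le(s-c^\top z)-(s'-c'^\top z)+\delta\le2\delta\qquad\text{for all }y\in\sigma_{c,s}.$$
Thus Lemma 3.2 applies to each class.

The chosen points satisfy $s\le\psi_c(x)<s+\delta$. Averaging with the barycentric coordinates of $z$ gives $\inf\psi-\delta\le s-c^\top z\le\sup\psi$. So at most $\operatorname{osc}\psi/\delta+3$ classes are nonempty, and we conclude as in (3.2). □

## 4 The size of the efficient set

The *random model* is the following. We have $S\subseteq[0,1]^n$, the last row of $C$ is zero, and the first $d$ rows form a $\phi$-diffuse matrix. We put
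$$\rho=n+\max_{k\in[d]}\operatorname{osc}F_k,\qquad \hat f=(f_1,\dots,f_d).$$

For each closed ball with rational center and radius that meets $S$, choose a minimizer of $F_r$ on the intersection. Let $Y\subseteq S$ be the countable set of chosen points. Every $x\in S$ is a limit of points $x^*\in Y$ with $F_r(x^*)\le F_r(x)$.

For $\delta>0$, we identify $y\in\delta\mathbb Z^d$ with the *cell* $y+[0,\delta)^d$. Define
$$A_y=\{x\in Y\mid\hat f(x)<y+\delta e,\ \text{and no }x'\in Y\text{ has }\hat f(x')<y\text{ and }F_r(x')\le F_r(x)\}.$$
A cell $y$ is *admissible* if there is an $x\in S$ with $|f_k(x)-f_d(x)-(y_k-y_d)|<\delta$ for all $k\in[d]$.

**Proposition 4.1** *In the random model, let $0<\delta\le\rho$.*

*(i) If $x\in\mathcal E$ and $\hat f(x)$ lies in the cell $y$, then $y$ is admissible and $x\in\operatorname{cl}A_y$.*

*(ii) At most $(6\rho/\delta)^d$ admissible cells have $A_y\neq\emptyset$.*

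*(iii) For $k\ge1$ and $\lambda>0$, the expected number of admissible cells with $D_k(A_y)>\lambda$ is at most*
$$\gamma_k\Big(\frac{6\rho}{\delta}\Big)^d\frac{(n\phi\delta)^k}{\lambda^2}.$$

*Proof.* (i) Admissibility is immediate. If $x^*\in Y$ is close enough to $x$ and $F_r(x^*)\le F_r(x)$, then $\hat f(x^*)<y+\delta e$. A point $x'$ with $\hat f(x')<y$ and $F_r(x')\le F_r(x^*)$ would contradict the efficiency of $x$. Hence $x^*\in A_y$.

For the other two claims, let $c^\top$ be row $d$ of $C$. Condition on the differences between the first $d$ rows. Then $f_j(x)=H_j(x)+c^\top x$ for $j\in[d]$, with fixed functions $H_j$. The $c_i$ are conditionally independent with densities bounded by $\phi_i$.

Write $y=t+se$ with $t_d=0$. Admissibility depends on neither $s$ nor $c$. Since $\operatorname{osc}(H_j-H_d)\le2\rho$, there are at most $(2\rho/\delta+3)^{d-1}\le(6\rho/\delta)^{d-1}$ admissible vectors $t$. For each of them, put
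$$\Psi(x)=\max_{j\in[d]}(H_j(x)-t_j)+c^\top x .$$
Then $\hat f(x)<y$ is equivalent to $\Psi(x)<s$, and $\hat f(x)<y+\delta e$ is equivalent to $\Psi(x)<s+\delta$.

(ii) A point $x\in A_y$ satisfies $s\le\Psi(x)<s+\delta$. As $\operatorname{osc}\Psi\le\rho$, this leaves at most $6\rho/\delta$ values of $s$ for each $t$.

(iii) Fix $t$ and a set $J$ of size $k$, and also condition on the $c_i$ with $i\notin J$. Let $\psi(x)=\Psi(x)-c_J^\top x_J$ and $G=F_r$. The function $\psi$ does not depend on $c_J$, and $\operatorname{osc}\psi\le3\rho$. The set $A_y$ is the set $A_s(c_J)$ of Proposition 3.3(ii). So the conditional expectation of the number of $s$ with $D_J(A_y)>\lambda$ is at most
$$\gamma_k\,\frac{6\rho}{\delta}\,\frac{\delta^k}{\lambda^2}\prod_{i\in J}\phi_i .$$
By independence of the columns, the product has expectation at most $\phi^k$. Summing over $t$ and over the at most $n^k$ sets $J$ proves (iii). □

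For $k>d$, the bound in (iii) tends to zero with $\delta$. We can therefore subdivide each cell until its set $A_y$ is close to an affine subspace whose dimension is bounded in terms of $r$. This keeps the constant polynomial in $n$.

**Theorem 4.2** *There is a constant $a_r$, depending only on $r$, such that in the random model*
$$\mathbb E\,P(\mathcal E,h)\le a_r\Big(\frac{\rho\,n\,\phi}{h^2}\Big)^{r-1}\qquad\text{for all }h\in(0,1].$$

*Proof.* We write $\lesssim$ for inequalities up to a factor depending only on $r$. Put
$$\Theta=(\rho n\phi/h^2)^d,\qquad m=2d+1,\qquad\delta_\nu=2^{-\nu}\frac{h^2}{2n\phi}\le\rho\quad(\nu\ge0).$$
The cells of mesh size $\delta_\nu$ form generation $\nu$. Let $\mu_\nu(\cdot)$ denote the expected number of admissible cells of generation $\nu$ with a given property. By Proposition 4.1(iii),
$$\mu_\nu\big(D_k(A_y)>\lambda h^k\big)\lesssim\Theta\,2^{\nu(d-k)}\lambda^{-2}\qquad(1\le k\le m,\ \lambda>0).\tag{4.1}$$

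Call an admissible cell *thick* if $D_m(A_y)>(h/4)^m$. By (4.1), $\mu_\nu(\text{thick})\lesssim\Theta2^{\nu(d-m)}$. This is summable, so almost surely only finitely many cells are thick.

Call an admissible cell *terminal* if $A_y\neq\emptyset$, it is not thick, and it either has generation zero or lies in a thick cell of the preceding generation. Each cell has $2^d$ children. Using Proposition 4.1(ii) for generation zero, we obtain
$$\mu_\nu(\text{terminal})\lesssim\Theta\,2^{\nu(d-m)}.\tag{4.2}$$

For $x\in\mathcal E$, consider the first cell containing $\hat f(x)$ that is not thick. By Proposition 4.1(i), it is terminal and $x\in\operatorname{cl}A_y$. Lemma 3.1(ii) therefore gives, almost surely,
$$P(\mathcal E,h)\lesssim\sum_{\nu\ge0}\ \sum_{\substack{y\text{ terminal}\\ \text{of generation }\nu}}\ \sum_{k=0}^{m-1}\frac{D_k(A_y)}{h^k}.$$
For $k=0$, the expected contribution of generation $\nu$ is bounded by (4.2). For $k\ge1$, by (4.1) and (4.2), it is at most a constant times
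$$\Theta\,2^{\nu d}\int_0^\infty\min\{2^{-\nu m},\lambda^{-2}\}\,d\lambda=2\Theta\,2^{\nu(d-m/2)}=2\Theta\,2^{-\nu/2}.$$
Summing over $\nu$ and $k$ completes the proof. □

**Corollary 4.3** *In the random model, $\overline{\dim}_B\,\mathcal E\le2r-2$ almost surely. For every compact $S$ and continuous $F$, the same bound holds for Lebesgue almost every $C\in\mathbb R^{r\times n}$.*

*Proof.* By Theorem 4.2, the series $\sum_{\nu\ge1}\nu^{-2}4^{-\nu d}P(\mathcal E,2^{-\nu})$ has finite expectation. It is thus almost surely finite, which proves the first claim.

For the second claim, translate and scale $S$ into $[0,1]^n$. Fix the last row of $C$, and let the other rows be uniformly distributed on a translate of $[-1,1]^{d\times n}$. After absorbing the last row and the translation into $F$, we are in the random model by Lemma 2.3. Countably many translates cover $\mathbb R^{d\times n}$, and Fubini's theorem finishes the proof. □

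**Corollary 4.4** *Let $K\in\mathbb N$ and let $S\subseteq[0,K]^n$ be compact, with $x_I$ integral for all $x\in S$. Let $f_r$ be continuous. Let $f_1,\dots,f_d$ be linear, with independent coefficients that have quasiconcave densities on $[-1,1]$ bounded by $\phi$. Then*
$$\mathbb E\,\big|\{x_I\mid x\in\mathcal E\}\big|\le a_r\,(4d\,n^2\phi K^2)^{d}.$$

*Proof.* Divide the variables and the first $d$ objectives by $K$. Apply Lemma 2.3 and Theorem 4.2 with $\rho=n$ and $h=1/(2K)$. □

## 5 Sharpness of the dimension bound

The exponent $2r-2$ is already forced by integer problems with one convex quadratic constraint. We use Khinchine's flatness theorem, see [14]: for each $n$ there is a number $w_n$ such that every convex body $Z\subseteq\mathbb R^n$ without integer points satisfies $\max_{x,x'\in Z}m^\top(x-x')\le w_n$ for some $m\in\mathbb Z^n\setminus\{0\}$. Bárány and Larman [3] use flatness in a related way to study the integer hull of a ball.

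**Theorem 5.1** *Let $n>r$, $F=0$ and $S_K=\{x\in\mathbb Z^n\mid\|x\|_2\le K\}$. For almost every $C\in\mathbb R^{r\times n}$ and every $\beta\in(0,2n/(n+r))$, the set $S_K$ has $\Omega(K^{\beta(r-1)})$ efficient points as $K\to\infty$.*

*Proof.* Let $V$ be the row space of $C$. For a standard Gaussian matrix, $V$ is a uniformly distributed subspace of dimension $r$. For $m\in\mathbb Z^n\setminus\{0\}$, the probability that $\operatorname{dist}(m,V)\le\|m\|_2^{-\omega}$ is then $O(\|m\|_2^{-(1+\omega)(n-r)})$. This is summable if $\omega>r/(n-r)$. By the Borel–Cantelli lemma, almost every $C$ has rank $r$ and admits, for each such $\omega$, a number $\gamma\in(0,1]$ with
$$\operatorname{dist}(m,V)\ge\gamma\|m\|_2^{-\omega}\qquad\text{for all }m\in\mathbb Z^n\setminus\{0\}.$$
Fix such a matrix. Choose $\omega>r/(n-r)$ such that $\alpha=1-1/(2+2\omega)$ satisfies $\alpha\beta<1$. Put $\varepsilon=K^{-\beta}$, with $K$ so large that $\varepsilon\le1/2$.

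Let $B_V$ and $B_{V^\perp}$ be the unit balls of $V$ and $V^\perp$. For a unit vector $p\in V$, the set
$$Z_p=(1-2\varepsilon)p+\varepsilon B_V+\sqrt\varepsilon\,B_{V^\perp}$$
lies in the unit ball, since $(1-\varepsilon)^2+\varepsilon\le1$. The width of $KZ_p$ with respect to an integer vector $m\ne0$ is at least
$$2K\max\{\varepsilon\|m\|_2,\ \gamma\sqrt\varepsilon\,\|m\|_2^{-\omega}\}\ge2\gamma K\varepsilon^\alpha .$$
This tends to infinity with $K$. Hence, for large $K$, every set $KZ_p$ contains a point $x(p)\in S_K$.

Now take $p=-C^\top w/\|C^\top w\|_2$ with $w\in[1,2]^r$. Choose an efficient point $x^*$ with $Cx^*\le Cx(p)$, and let $p^*$ be the orthogonal projection of $x^*/K$ onto $V$. Then $Cp^*\le Cp+O(\varepsilon)e$. Since $\|p^*\|_2\le1$, we also have $w^\top Cp^*\ge w^\top Cp$. Together these give $\|C(p^*-p)\|_2=O(\varepsilon)$, and so $\|p^*-p\|_2=O(\varepsilon)$, uniformly in $w$.

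These vectors $p$ fill a set with nonempty interior in the unit sphere of $V$. Approximating all of them within $O(\varepsilon)$ requires $\Omega(\varepsilon^{-(r-1)})$ different points $x^*$. □

By Fubini's theorem and Fatou's lemma, the exponent $2r-2$ of $1/h$ in Theorem 4.2, and of $K$ in Corollary 4.4, cannot be replaced by a smaller number independent of $n$. This remains true if the constant may depend arbitrarily on $n$. The same conclusion holds for Corollary 4.3.

**Corollary 5.2** *For $n>r$ and $F=0$, there are a compact set $S\subseteq\mathbb R^n$ and a nonempty open set of matrices $C\in\mathbb R^{r\times n}$ on which $\overline{\dim}_B\,\mathcal E\ge(2r-2)\,n/(n+r)$ almost everywhere.*

*Proof.* Let $K_\nu=2^{\nu^2}$ and let $e^1$ be the first unit vector. Let $S$ consist of the origin and the pieces
$$2^{-\nu}\Big(e^1+\frac{S_{K_\nu}}{10\sqrt n\,K_\nu}\Big),\qquad\nu\ge1.$$
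Consider matrices with entries in $(-1,1)$, $C_{11}>1/2$ and $C_{21}<-1/2$. On piece $\nu$, both $f_1/C_{11}$ and $f_2/C_{21}$ lie in $2^{-\nu}[0.8,1.2]$. So the images of different pieces are incomparable with each other and with the origin. Every point that is efficient within its piece therefore belongs to $\mathcal E$. Distinct points of piece $\nu$ have distance at least $K_\nu^{-1-o(1)}$, and Theorem 5.1 gives the claim. □

Within the random model, the bound is attained exactly, and even by the Hausdorff dimension. The construction uses Weierstrass series with random phases, following Hunt [13]. We need two standard facts [19, Chapter 8]. A compact set has Hausdorff dimension at least $s$ if it carries a probability measure $\mu$ with $\iint\|x-x'\|^{-s}d\mu\,d\mu<\infty$. Moreover, $\dim_H(A\times B)\ge\dim_HA+\dim_HB$ for nonempty compact sets.

**Theorem 5.3** *Let $n=5(r-1)$ and $S=[0,1]^n$. There is a continuous $F$ with the following property. If the first $r-1$ rows of $C$ equal one vector that is uniformly distributed on $[-1,1]^n$, and the last row is zero, then $\dim_H\mathcal E=2r-2$ almost surely.*

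*Proof.* Write $x=(z,t)\in[0,1]^{4d}\times[0,1]^d$, and let $(c,c')$ be the common row. The components of $z$ and $c$ are indexed by $(i,j)\in[d]\times[4]$. For phases $\omega_{ij\nu}$ to be fixed later, put
$$v(t,c)=\sum_{i,j}\Big(\frac{c_{ij}}2-\frac{c_{ij}^2}8+\sum_{\nu\ge1}\frac{\sin(2^\nu c_{ij}+4^\nu t_i+\omega_{ij\nu})}{4^\nu(4\nu)^2}\Big).$$
As $\sum_\nu(4\nu)^{-2}<1/8$, the function $v$ is concave in $c$, and $z(t):=\nabla_cv(t,c)$ lies in $[0,1]^{4d}$. Define
$$G(z,t)=\max_{\tilde c\in[-1,1]^{4d}}\big(v(t,\tilde c)-\tilde c^\top z\big),\qquad H(z,t)=G(z,t)+c^\top z+c'^\top t .$$
By concavity, $z(t)$ minimizes $H(\cdot,t)$, with value $v(t,c)+c'^\top t$. This value is $2d$-Lipschitz in $t$ for the maximum norm. With $\Lambda=3d^2$, set
$$F_k=G+\Lambda t_k\quad(k<d),\qquad F_d=G-\Lambda\,e^\top t,\qquad F_r=t_d .$$

We claim that each point $(z(t),t)$ is efficient. Suppose that $f(z',t+\Delta)\le f(z(t),t)$, and let $\eta=\|\Delta\|_\infty$. The value of $H$ decreases by at most $2d\eta$. Hence $\Delta_k\le2d\eta/\Lambda$ for all $k$, and $e^\top\Delta\ge-2d\eta/\Lambda$. It follows that $\eta\le2d^2\eta/\Lambda$, so $\Delta=0$. The minimality of $z(t)$ now shows that the two objective vectors agree.

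Thus the projection of $\mathcal E$ onto the $z$-coordinates contains the product of the $d$ curves $\zeta_i\colon t_i\mapsto(z_{ij}(t))_{j\in[4]}$. Fix $c$ and choose the phases independently and uniformly. For distinct $\tau,\tau'\in[0,1]$, take $\nu$ with $1<4^\nu|\tau-\tau'|\le4$. In each coordinate of $\zeta_i(\tau)-\zeta_i(\tau')$, the $\nu$-th term is a sine with uniform phase. For every $\alpha>1/2$, its amplitude $a$ is $\Omega(|\tau-\tau'|^\alpha)$.

Such a term lies in a given interval of length $2u$ with probability $O(\sqrt{u/a})$. The four coordinates are independent, so $\|\zeta_i(\tau)-\zeta_i(\tau')\|\le u$ has probability $O(u^2/a^2)$. For $0<s<2$, this implies
$$\mathbb E\,\|\zeta_i(\tau)-\zeta_i(\tau')\|^{-s}=O(|\tau-\tau'|^{-\alpha s}).$$
The right-hand side is integrable over $[0,1]^2$ if we choose $\alpha<1/s$. Hence each curve almost surely has Hausdorff dimension at least two. By Fubini's theorem, one choice of phases achieves this for almost every $c$. Then $\dim_H\mathcal E\ge2d$, and Corollary 4.3 gives equality. □

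## 6 Preimages of nondominated points

We turn to the part of the feasible set that belongs to a single nondominated point. In the next two theorems, the exceptional null set does not depend on that point.

**Theorem 6.1** *Almost surely in the random model, and also for almost every $C\in\mathbb R^{r\times n}$, every set $f^{-1}(y)$ with $y\in\mathcal N$ lies in an affine subspace of dimension at most $r-1$.*

*Proof.* If the claim fails, then $D_r(f^{-1}(y))>\lambda$ for some $y\in\mathcal N$ and some rational $\lambda>0$. By Proposition 4.1(i), for every small $\delta$ there is then an admissible cell $y'$ with $D_r(A_{y'})>\lambda$. For fixed $\lambda$, this has probability $O(\delta^{r-d})=O(\delta)$ by Proposition 4.1(iii). Let $\delta\to0$. The statement for almost every $C$ follows as in Corollary 4.3. □

For two objectives, both of them perturbed, we obtain a counterpart for arbitrary compact sets of the injectivity theorems in [11, 26].

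**Theorem 6.2** *Let $r=2$. For almost every $C\in\mathbb R^{2\times n}$, every weakly nondominated point has at most two preimages in $S$.*

*Proof.* Fix $w\in\mathbb Q^n\setminus\{0\}$ and rationals $\alpha<\beta$. Call a weakly nondominated point *bad* if it has preimages $x^0,x^1,x^2$ with
$$w^\top x^0<w^\top x^1<w^\top x^2,\qquad w^\top x^0\le\alpha,\qquad w^\top x^2\ge\beta .$$
There are countably many choices of $w,\alpha,\beta$, so it suffices to show that the matrices with a bad point form a null set. This set is $\sigma$-compact. By Fubini's theorem, we may fix $C_0$ and consider only the matrices $C_0+pw^\top$ with $p\in\mathbb R^2$. Let $\Gamma$ be the $\sigma$-compact set of pairs $(u,p)$ such that $u$ is bad for $C_0+pw^\top$.

Take $(u,p),(u',p')\in\Gamma$, and put $\Delta u=u'-u$ and $\Delta p=p'-p$. Let $s=w^\top x$ for a preimage $x$ of $u$. For the parameter $p'$, the image of $x$ is $u+s\Delta p$, and this is not strictly below $u'$. Thus
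$$\Delta u-s\Delta p\notin\operatorname{int}\mathbb R^2_+.\tag{6.1}$$

For $z\in\mathbb R^2$, write $z^\pm=z_1\pm z_2$. Then $z\notin\operatorname{int}\mathbb R^2_+$ means $z^+\le|z^-|$. Put $W=\max_{x\in S}|w^\top x|$ and $\eta=|\Delta u^-|+W|\Delta p^-|$. If $s'=w^\top x'$ for a preimage $x'$ of $u'$, then (6.1) and its symmetric version give
$$\Delta u^+-s\Delta p^+\le\eta,\qquad-\Delta u^++s'\Delta p^+\le\eta .$$
We can choose the preimages with $s'-s\ge\beta-\alpha$, and also with $s-s'\ge\beta-\alpha$. Therefore $|\Delta p^+|\le2\eta/(\beta-\alpha)$ and $|\Delta u^+|\le\eta+W|\Delta p^+|$. So on $\Gamma$, both $u$ and $p$ are Lipschitz functions of $a=(u^-,p^-)$, which ranges over a $\sigma$-compact set $A\subseteq\mathbb R^2$. Extend them to Lipschitz maps on $\mathbb R^2$.

By the theorems of Lebesgue and Rademacher [10], almost every $a\in A$ is a density point of $A$ at which both maps are differentiable. Denote their Jacobians there by $\nabla u$ and $\nabla p$. At a density point, every $\zeta\in\mathbb R^2$ is a limit of vectors $(a_j-a)/\tau_j$ with $a_j\in A$ and $\tau_j\downarrow0$. Passing to the limit in (6.1) gives
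$$(\nabla u-s\nabla p)\zeta\notin\operatorname{int}\mathbb R^2_+\qquad\text{for all }\zeta\in\mathbb R^2 .$$
Hence $\nabla u-s\nabla p$ is singular for three different values of $s$. Its determinant is a polynomial of degree at most two in $s$, so it vanishes identically. In particular, $\det\nabla p=0$ almost everywhere on $A$. The area formula [10] gives $\operatorname{vol}p(A)\le\int_A|\det\nabla p|=0$. □

Two preimages can occur on an open set of matrices: take two skew segments in $\mathbb R^3$ whose images cross with different negative slopes. One might expect the bound $r$ in general, but this fails. The following digit construction is in the spirit of the examples of exceptional projections in [15].

**Theorem 6.3** *Let $r\ge3$, $k\in\mathbb N$ and $F=0$. There are a compact set $S\subseteq\mathbb R^{r+1}$ and a nonempty open set of matrices $C\in\mathbb R^{r\times(r+1)}$, for each of which some nondominated point has at least $k$ preimages.*

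*Proof.* Put $q=16(k+1)^2$ and $b=2(k+1)q$, so that $4b^2=q^3$. For $\xi\in\mathbb Z^d$ and $\eta\in\mathbb Z^2$, define the digit vector
$$g(\xi,\eta)=\big(\xi_1+\eta_1/b,\ \xi_2+\eta_2/b,\ \xi_3,\dots,\xi_d,\ \eta_1+q\eta_2\big)\in\mathbb R^r .$$
Let $A$ be the compact set of all sums $\sum_{\nu\ge0}q^{-4\nu}g(\xi^\nu,\eta^\nu)$ with $0\le\xi_i^\nu<q^2$ and $0\le\eta_i^\nu<q$.

The set $A+q^{-2}A$ consists of the same sums with $q^{-2\nu}$ in place of $q^{-4\nu}$. It contains $[1,q^2]^r$. Indeed, we first choose the $\eta^\nu$ to produce the last coordinate in base $q^2$. They contribute a number in $[0,1]$ to each other coordinate, and the $\xi^\nu$ then produce the remainders.

Next, let $j\in[k]$, and let $\Delta=(\hat\Delta,\Delta_r)\ne0$ be a difference of two points of $A+jA$. It has an expansion $\sum_\nu q^{-4\nu}g(\xi^\nu,\eta^\nu)$ with integers $|\xi^\nu_i|<(k+1)q^2$ and $|\eta_i^\nu|<b/2$. Each of these digit vectors has maximum norm at most $bq$. If $(\xi^\nu,\eta^\nu)\ne0$, its first $d$ coordinates have maximum norm at least $1/b$. For the first such index $\nu$, we obtain
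$$\|\hat\Delta\|_\infty\ge q^{-4\nu}\Big(\frac1b-\frac{2b}{q^3}\Big)=\frac{q^{-4\nu}}{2b},\qquad|\Delta_r|\le2bq\cdot q^{-4\nu}.$$
Thus $|\Delta_r|\le4b^2q\,\|\hat\Delta\|_\infty$.

Let $\Phi$ be an invertible linear map that sends $\mathbb R^d\times\{0\}$ onto $e^\perp$ and the last unit vector to a sufficiently small multiple of $e$. Then $|e^\top\Phi\Delta|\le\frac12\|\Phi\Delta\|_1$ for all these differences. Hence, for all invertible matrices $M$ in a neighborhood of the identity, every vector $M\Phi\Delta$ has both a positive and a negative component.

With $s_j=1/(j-q^{-2})$, define
$$S=\bigcup_{j\in[k]}\big(s_j\Phi(A+jA)\big)\times\{s_j\}.$$
Consider $C=(M,-Mp)$ with $M$ as above and $p\in\Phi((1,q^2)^r)$. These matrices contain a nonempty open set. Write $p=\Phi(a+q^{-2}a')$ with $a,a'\in A$. The $k$ distinct points $x^j=(s_j\Phi(a+ja'),s_j)$ all have the image $M\Phi a'$.

Any $x\in S$ lies in some layer $j$. Then $Cx-Cx^j$ is zero or of the form $s_jM\Phi\Delta$, and in the latter case it has a positive component. Therefore $M\Phi a'$ is nondominated. □

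## 7 Individual and shared relaxations

We now return to the setting of [9]. Let $f(x)=Cx$, and let $X\subseteq[0,1]^n$ be defined by linear constraints and by integrality conditions on the rescaled variables. For continuous functions $g_j$ and $\theta\ge0$, put
$$S^\theta=\{x\in X\mid g_j(x_{J_j})\le\theta\text{ for }j\in[p]\},\qquad S=S^0\ne\emptyset,$$
where $p\ge1$ and $|J_j|\le l$. Finite sets $L,U\subseteq\mathbb R^r$ define an *enclosure* if $\mathcal N\subseteq(L+\mathbb R^r_+)\cap(U-\mathbb R^r_+)$. Its *width* is the maximum of $\min_k(u_k-\ell_k)$ over $\ell\in L$ and $u\in U$ with $\ell\le u$, see [8].

**Assumption 7.1** *The matrix $C\in[-1,1]^{r\times n}$ is $\phi$-diffuse, and constants $M,\kappa$ with the following properties are known.*

*(i) On each dyadic cube $B\subseteq[0,1]^{|J_j|}$ of edge length $h$, an affine function $g_{j,B}$ with $g_j-Mh^2\le g_{j,B}\le g_j$ is available.*

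*(ii) For all $\theta\ge0$ and $x\in S^\theta$, there is an $x'\in S$ with $\|x-x'\|_1\le\kappa\theta$.*

Shifted first-order Taylor polynomials satisfy (i) if the gradients of the $g_j$ are Lipschitz continuous. We assume neither uniqueness of minimizers nor a second-order growth condition of the kind used in the analysis of the cluster problem [7].

A *relaxation* $\mathcal R$ consists of one list $\mathcal R_j$ of boxes for each constraint. Its feasible set is
$$S^{\mathcal R}=\{x\in X\mid\text{for each }j\text{ there is a }B\in\mathcal R_j\text{ with }x_{J_j}\in B\text{ and }g_{j,B}(x_{J_j})\le0\}.$$
This set has a mixed-integer linear formulation with one additional binary variable per box.

For $t\in T=[-2n,2n]^d\times\{0\}$, we use the Pascoletti–Serafini scalarization [23],
$$\psi_t(x)=\max_{k\in[r]}(f_k(x)-t_k),\qquad v(t)=\min_{x\in S}\psi_t(x).$$
Put $a=4n+\kappa M$ and
$$\delta_\nu=4n\cdot4^{-\nu},\qquad\theta_\nu=M4^{-\nu},\qquad\varepsilon_\nu=\delta_\nu+\kappa\theta_\nu=a4^{-\nu}.$$
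The *zones* of generation $\nu$ are the $4^{\nu d}$ subcubes $Q$ of $T$ with edge length $\delta_\nu$. We write $t_Q$ for the lower corner of $Q$.

Algorithm 1 takes from [9] the ideas of inherited individual relaxations and of domain reduction with a local objective cut-off. It differs from that method in using a regular subdivision into zones and in testing each box separately.

**Algorithm 1** Enclosure computation with individual relaxations

**Input:** a tolerance $\varepsilon\in(0,a]$ and the data of Assumption 7.1.

1. Let $\nu^*$ be the smallest $\nu$ with $2\varepsilon_\nu\le\varepsilon$, and set $L=U=\emptyset$. Give the zone $T$ the relaxation with the single box $[0,1]^{|J_j|}$ for each $j$.
2. For $\nu=0,\dots,\nu^*$ and each zone $Q$ of generation $\nu$, with its relaxation $\mathcal R$:
   - (a) Compute $w_Q=\min\{\psi_{t_Q}(x)\mid x\in S^{\mathcal R}\}$.
   - (b) If $\nu=\nu^*$, add $t_Q+(w_Q-\delta_\nu)e$ to $L$ and $t_Q+(w_Q+\varepsilon_\nu)e$ to $U$, and go to the next zone.
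   - (c) For each $j$ and $B\in\mathcal R_j$, keep $B$ if and only if some $x\in S^{\mathcal R}$ satisfies $x_{J_j}\in B$ and $\psi_{t_Q}(x)\le w_Q+\varepsilon_\nu$.
   - (d) Bisect all edges of the kept boxes, and give the resulting relaxation to each child of $Q$.

**Output:** $L$ and $U$.

**Theorem 7.2** *Under Assumption 7.1, Algorithm 1 returns an enclosure of width at most $\varepsilon$. The relaxation of each zone has at most*
$$\Gamma=b_l\,p\,(\phi a)^{l/2}$$
*boxes in expectation, where $b_l$ depends only on $l$. The expected number of mixed-integer linear problems solved is at most $2(1+\Gamma)(8a/\varepsilon)^{r-1}$.*

*Proof.* Let $Q$ have generation $\nu$. Its boxes have edge length $2^{-\nu}$, so $S^{\mathcal R}\subseteq S^{\theta_\nu}$. We show by induction that $S^{\mathcal R}$ contains every minimizer of $\psi_t$ on $S$ for every $t\in Q$. This is clear for $T$. If it holds for $Q$, then Assumption 7.1(ii) gives
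$$w_Q\le v(t_Q)\le\min_{S^{\theta_\nu}}\psi_{t_Q}+\kappa\theta_\nu\le w_Q+\kappa\theta_\nu.\tag{7.1}$$
For $t\in Q$, we have $\psi_t\le\psi_{t_Q}\le\psi_t+\delta_\nu$. Thus a minimizer $x$ of $\psi_t$ on $S$ satisfies $\psi_{t_Q}(x)\le v(t_Q)+\delta_\nu\le w_Q+\varepsilon_\nu$. Its boxes are kept in step (c), which completes the induction.

Now let $\nu=\nu^*$. Each $y\in\mathcal N$ equals $t+v(t)e$ for $t=y-y_re\in T$. If $t\in Q$, then $v(t_Q)-\delta_\nu\le v(t)\le v(t_Q)$. By (7.1), $y$ lies between the two bounds added for $Q$.

Also by (7.1), for each $\ell\in L$ some $x\in S$ satisfies $f(x)\le\ell+\varepsilon_\nu e$. For $u\in U$, no $x\in S$ satisfies $f(x)<u-\varepsilon_\nu e$. So $u-\ell>2\varepsilon_\nu e$ is impossible, and the width is at most $\varepsilon$.

It remains to count the boxes. Fix a zone $Q$ of generation $\nu<\nu^*$. By (7.1), every kept box meets the corresponding projection of
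$$A=\Big\{x\in S^{\theta_\nu}\ \Big|\ \psi_{t_Q}(x)\le\min_{S^{\theta_\nu}}\psi_{t_Q}+2\varepsilon_\nu\Big\}.$$
Given the differences between the rows of $C$, the function $\psi_{t_Q}$ is a fixed function plus $c^\top x$, where $c^\top$ is the last row. For $|J|=k\ge1$, condition also on the $c_i$ with $i\notin J$. Apply Proposition 3.3(i) with $\delta=3\varepsilon_\nu$ to a countable dense subset of $S^{\theta_\nu}$. The closure of the near-optimal set there contains $A$, so
$$\mathbb P\big(D_J(A)>\lambda\big)\le\gamma_k(3\phi\varepsilon_\nu)^k\lambda^{-2}.$$
Integration gives $\mathbb E\,D_J(A)\le2\sqrt{\gamma_k}\,(3\phi a)^{k/2}\,2^{-\nu k}$.

We now use Lemma 3.1(i) with $h=2^{-\nu}$, and the powers of $2^\nu$ cancel. Since $\phi a\ge1$, the expected number of kept boxes per constraint is at most $(\phi a)^{l/2}$ times a constant depending on $l$. Step (d) multiplies this by at most $2^l$.

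Finally, $4^{\nu^*}<8a/\varepsilon$, so there are at most $2(8a/\varepsilon)^d$ zones. Each requires one problem in step (a) and at most one per box in step (c). □

The bound $\Gamma$ does not depend on $\varepsilon$. A relaxation shared by all zones cannot achieve this in general. The proof is a midpoint argument as in [18].

**Proposition 7.3** *Let $n=r$, $X=[0,1]^r$, $p=1$ and $g_1(x)=1-\|x\|_2^2$. Let the entries of $C$ be independent, uniform on $[3/4,1]$ on the diagonal and uniform on $[-1/(4r),0]$ elsewhere. Then Assumption 7.1 holds. Suppose that a relaxation, with arbitrary boxes and affine underestimators, satisfies $S\subseteq S^{\mathcal R}$ and $f(S^{\mathcal R})+\varepsilon e\subseteq f(S)+\mathbb R^r_+$. Then it has $\Omega(\varepsilon^{-(r-1)/2})$ boxes, for every realization of $C$.*

*Proof.* Assumption 7.1 follows from Lemma 2.3, the smoothness of $g_1$, and radial projection onto the unit sphere, which gives $\kappa=\sqrt r$.

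The matrix $C$ has nonpositive off-diagonal entries and satisfies $Ce\ge e/2$. Hence $C^{-1}$ is nonnegative and $C^{-1}e\le2e$. For each $x\in S^{\mathcal R}$, there is therefore an $x'\in S$ with $x'\le x+2\varepsilon e$. This implies $\|x\|_2\ge1-2\sqrt r\,\varepsilon$.

If two unit vectors $x,x'\in X$ lie in the same box, then their midpoint belongs to $S^{\mathcal R}$. Its squared norm is $1-\|x-x'\|_2^2/4$, so $\|x-x'\|_2^2\le16\sqrt r\,\varepsilon$. The boxes must cover the part of the unit sphere in $X$, which proves the claim. □

## 8 Conclusion

After a generic linear perturbation, the dimension of the efficient set is controlled by the number of objectives alone, for every compact feasible set and all continuous objectives. The optimal bound on the upper box dimension that is independent of $n$ is $2r-2$. Preimages of nondominated points have affine dimension at most $r-1$, and their cardinality admits a uniform bound exactly when $r=2$. Under Assumption 7.1, the same estimates show that individual relaxations with domain reduction have bounded expected size.

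Several questions remain open. For fixed $n>r$, our lower and upper bounds on the box dimension differ by the factor $n/(n+r)$. When all $r$ objectives are perturbed independently, we do not know the largest possible Hausdorff dimension, since Theorem 5.3 uses a more restricted perturbation. Finally, Theorem 7.2 requires a known error bound and counts subproblems and boxes rather than running time. It concerns a variant of the method in [9], and a corresponding analysis of the original method is still missing.
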